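# Clearing the Denominator: A Reweighting Perspective on the Variance of Stable Velocity Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

While Stable Velocity Matching (StableVM) has a compact first-order variance formula, the proof by Yang et al. (2026) passes through a latent index, the central limit theorem, the delta method, and a Taylor expansion. We give a proof that uses none of these. We multiply the squared error by the target's own denominator and observe that 1) the weighted error has an *exact* mean at every batch size, and 2) the weight is bounded and converges, so uniform integrability allows it to be removed. This proves the theorem under its original assumption. It also shows that the leading constant is finite and that the rescaled conditional variances converge in $L^1$.

## 1. Introduction

Flow matching (Lipman et al., 2023) trains a network by regression on a random target whose conditional mean is the desired velocity field. Averaging the target over $n$ reference samples makes it less noisy (Xu et al., 2023; Bertrand et al., 2025). Yang et al. (2026) quantify the gain for their version of this construction, StableVM. Their main theorem (Theorem 3.3 there) gives the variance to first order in $1/n$.

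Two features make the calculation awkward. The target is a ratio of random sums, and the references are dependent once the noisy input is given. The original proof treats these features separately, in four lemmas, and reads off the variance from a Gaussian limit.

In this work, we use the fact that both features come from the *denominator* of the target. Conditioning on the noisy input weights the law of the batch by one power of the denominator, whereas the squared error divides by two powers. If we supply the missing power, everything cancels except the second moment of an average of independent centered vectors (Sec. 3.1). It remains only to remove the factor we supplied (Sec. 3.2). The complete argument is in Appendix C.

## 2. Variance Analysis of Stable Velocity Matching

We recall the setting of Yang et al. (2026). The one convergence theorem that we use is stated in Appendix A.

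**Stochastic Interpolants.** Let $q$ be a distribution on $\mathbb R^d$, and let $x_t=\alpha_t x_0+\sigma_t\varepsilon$, where $x_0\sim q$ and $\varepsilon\sim\mathcal N(0,I)$ are independent. The conditional and marginal velocities are

$$
v_t(x_t\mid x_0)=\frac{\sigma_t'}{\sigma_t}(x_t-\alpha_tx_0)+\alpha_t'x_0,
\qquad
v_t(x_t)=\mathbb E\big[v_t(x_t\mid x_0)\,\big|\,x_t\big]. \tag{1}
$$

We fix any $t\in[0,1]$ at which these are defined, meaning that $\sigma_t\ne0$ and the posterior mean exists. The Gaussian density $p_t(x_t\mid x_0)$ and the marginal density $p_t(x_t)$ both take values in $(0,K]$, where $K:=(2\pi\sigma_t^2)^{-d/2}$. Write

$$
r_t(x_t,x_0):=\frac{p_t(x_t\mid x_0)}{p_t(x_t)},
\qquad
\Delta_t(x_t,x_0):=\|v_t(x_t\mid x_0)-v_t(x_t)\|^2 .
$$

By Bayes' rule, $r_t(x_t,\cdot)$ is the density of the posterior of $x_0$ with respect to $q$. The variance of the single-sample conditional flow matching (CFM) target is $\mathcal V_{\rm CFM}(t)=\mathbb E[\Delta_t]$.

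**StableVM Target.** Draw $x_0^1,\dots,x_0^n$ independently from $q$, and then draw $x_t$ from the mixture $\frac1n\sum_k p_t(\cdot\mid x_0^k)$. The denominator and the target are

$$
\widehat p_n:=\frac1n\sum_{k=1}^n p_t(x_t\mid x_0^k),
\qquad
\widehat v_n:=\frac{1}{n\widehat p_n}\sum_{k=1}^n p_t(x_t\mid x_0^k)\,v_t(x_t\mid x_0^k). \tag{2}
$$

We abbreviate $p:=p_t(x_t)$. Let $\mathbb E_q$ denote integration over independent references from $q$, with $x_t$ held fixed. For any nonnegative or integrable function $F$ of $x_t$ and the batch, Bayes' rule reads

$$
\mathbb E[F\mid x_t]=\mathbb E_q\Big[\frac{\widehat p_n}{p}\,F\Big]. \tag{3}
$$

The law of $x_t$ is $p_t$ for every $n$. We can therefore place all batch sizes on one probability space, by drawing $x_t$ once and then drawing each batch according to Eq. (3).

**Variance of StableVM.** The quantity of interest is

$$
\mathcal V_{\rm StableVM}(t):=\mathbb E\big[\operatorname{Tr}\operatorname{Cov}(\widehat v_n\mid x_t)\big].
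$$

The same $\widehat p_n$ divides in Eq. (2) and multiplies in Eq. (3). This raises two questions: (1) Which moments of the error does the cancellation give exactly? (2) How far are they from the variance?

## 3. Variance by Reweighting

We answer the two questions in turn.

### 3.1. Exact Moment Identities

**Rescaled error.** Define

$$
W_n:=n\,\|\widehat v_n-v_t(x_t)\|^2,
\qquad
c(x_t):=\mathbb E[r_t\Delta_t\mid x_t]\in[0,\infty].
$$

**Unbiasedness and weighted variance.** Cancelling one power of $\widehat p_n$ gives the known unbiasedness of the target. Cancelling two gives its weighted second moment.

**Proposition 3.1.** *For every $n\ge1$:*

*(a) $\mathbb E[\widehat v_n\mid x_t]=v_t(x_t)$.*

*(b) $\mathbb E[\widehat p_nW_n\mid x_t]=p\,c(x_t)$.*

See Appendix C.1 for the proof.

### 3.2. The Variance Formula

**Removing the weight.** The weight $\widehat p_n$ is at most $K$ and tends to $p$ in probability. Uniform integrability lets us replace it by $p$ in part (b), cancel $p$, and average over $x_t$.

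**Theorem 3.2** (Yang et al., 2026, Theorem 3.3). *Suppose that the random variables $(n-1)\|\widehat v_n-v_t(x_t)\|^2$, $n\ge1$, are uniformly integrable. Then, as $n\to\infty$,*

$$
\mathcal V_{\rm StableVM}(t)=\frac1{n-1}\Big(\mathcal V_{\rm CFM}(t)+\mathbb E_{x_0\sim q,\;x_t\sim p_t(\cdot\mid x_0)}\big[(r_t-1)\Delta_t\big]\Big)+o\Big(\frac1n\Big). \tag{4}
$$

The proof is in Appendix C.2. It also shows that both terms in the leading coefficient are finite, and that $n\operatorname{Tr}\operatorname{Cov}(\widehat v_n\mid x_t)\to c(x_t)$ in $L^1$. Uniform integrability refers to the joint law of $x_t$ and the batch, under which Yang et al. define the estimator. Appendix D shows that assuming it only for each fixed $x_t$ would not suffice.

## 4. Related Works

**Multi-Sample Targets for Diffusion and Flow Models.** Xu et al. (2023) introduce a self-normalized score target and give an asymptotic upper bound on its variance with leading factor $1/(n-1)$. Bertrand et al. (2025) prove unbiasedness and variance reduction for the flow matching analogue. The closest work is Yang et al. (2026), to whom Theorem 3.2 is due. Theirs is the only earlier proof of it that we know, and Appendix B compares the two arguments.

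**Ratio Estimation and Importance Sampling.** Making a ratio unbiased by sampling in proportion to its denominator goes back to Lahiri (1951) and Midzuno (1952). See Arratia et al. (2019) for an exposition and Chauvet (2018) for large-sample theory. Eq. (3) also underlies particle Markov chain Monte Carlo (Andrieu et al., 2010), and our proof of Proposition 3.1(a) is the standard one (Cardoso et al., 2022, Theorem 2; Deligiannidis et al., 2024, Sec. 1.3). Writing the error of a ratio as a centered average over the denominator is classical (Cochran, 1977). The constant $c(x_t)$ is the usual delta-method variance of self-normalized importance sampling (Owen, 2013, Chapter 9). For bounded weights and integrands, Cardoso et al. (2022, Theorem 3) obtain an $O(1/n)$ upper bound on the mean squared error. Our contribution is to combine the two classical devices into Proposition 3.1(b) and deduce the sharp averaged formula directly from it.

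## 5. Conclusion

The variance formula for StableVM follows from an identity that holds at every batch size. Once the squared error is weighted by the denominator, the leading constant comes from the orthogonality of independent centered vectors, and no limiting distribution is needed.

## References

Andrieu, C., Doucet, A., and Holenstein, R. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society, Series B*, 72(3):269–342, 2010.

Arratia, R., Goldstein, L., and Kochman, F. Size bias for one and all. *Probability Surveys*, 16:1–61, 2019.

Bertrand, Q., Gagneux, A., Massias, M., and Emonet, R. On the closed-form of flow matching: Generalization does not arise from target stochasticity. In *NeurIPS*, 2025. arXiv:2506.03719.

Cardoso, G., Samsonov, S., Thin, A., Moulines, E., and Olsson, J. BR-SNIS: Bias reduced self-normalized importance sampling. In *NeurIPS*, 2022. arXiv:2207.06364.

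Chauvet, G. Large sample properties of the Midzuno sampling scheme with probabilities proportional to size. arXiv:1809.10899, 2018.

Cochran, W. G. *Sampling Techniques*. Wiley, 3rd edition, 1977.

Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

Durrett, R. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

Lahiri, D. B. A method of sample selection providing unbiased ratio estimates. *Bulletin of the International Statistical Institute*, 33:133–140, 1951.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. Flow matching for generative modeling. In *ICLR*, 2023.

Midzuno, H. On the sampling system with probability proportionate to sum of sizes. *Annals of the Institute of Statistical Mathematics*, 3:99–107, 1952.

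Owen, A. B. *Monte Carlo Theory, Methods and Examples*. 2013.

Xu, Y., Tong, S., and Jaakkola, T. Stable target field for reduced variance score estimation in diffusion models. In *ICLR*, 2023. arXiv:2302.00670.

Yang, D., Zhang, Y., Yu, X., Hou, L., Tao, X., Wan, P., Qi, X., and Liao, R. Stable Velocity: A variance perspective on flow matching. In *ICML*, 2026. arXiv:2602.05435.

## A. Preliminaries

Real random variables $Z_n$ are *uniformly integrable* if $\sup_n\mathbb E[|Z_n|\mathbf 1\{|Z_n|>L\}]\to0$ as $L\to\infty$. In that case $\sup_n\mathbb E|Z_n|<\infty$. We use the following textbook fact (Durrett, 2019, Theorem 4.6.3).

**Vitali's theorem.** *If $Z_n$ are uniformly integrable and converge in probability to $Z$, then $Z$ is integrable and $\mathbb E|Z_n-Z|\to0$.*

## B. Comparison with the Original Proof

The argument of Yang et al. (2026, Appendix E.3) differs from ours in three places.

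1. **Dependence.** They introduce the index of the reference that generated $x_t$, condition on it, and use the law of total covariance with a symmetry argument (their Lemmas E.2 and E.3). Here Eq. (3) handles the whole batch at once.
2. **The ratio.** For each coordinate, they apply the central limit theorem and the delta method to the other $n-1$ references. They then restore the omitted reference by a Taylor expansion and Slutsky's theorem (Lemmas E.4 and E.5). Eq. (3) alone would shorten this route, but a Gaussian limit would still have to be established and transferred between the two laws. Proposition 3.1(b) replaces that limit with a second-moment calculation.
3. **Averaging.** Their last step integrates over $x_t$ a remainder $o(1/n)$ obtained for fixed $x_t$, without a separate justification. Step 2 in Appendix C.2 proves the required interchange.

## C. Proofs

### C.1. Proof of the Moment Identities (Proposition 3.1)

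*Proof.* Hold $x_t$ fixed and put

$$
Y_k:=r_t(x_t,x_0^k)\big(v_t(x_t\mid x_0^k)-v_t(x_t)\big),
\qquad
\overline Y_n:=\frac1n\sum_{k=1}^nY_k .
$$

Under $\mathbb E_q$ the $Y_k$ are i.i.d. Since $r_t$ is the posterior density with respect to $q$, we have $\mathbb E_qY_1=0$ and $\mathbb E_q\|Y_1\|^2=c(x_t)$. Clearing the denominator in Eq. (2) gives

$$
\frac{\widehat p_n}{p}\big(\widehat v_n-v_t(x_t)\big)=\overline Y_n. \tag{5}
$$

(a) By Eqs. (3) and (5), $\mathbb E[\widehat v_n-v_t(x_t)\mid x_t]=\mathbb E_q\overline Y_n=0$.

(b) By the same two equations,

$$
\mathbb E\Big[\frac{\widehat p_n}{p}W_n\,\Big|\,x_t\Big]
=\mathbb E_q\Big[\frac{\widehat p_n^{\,2}}{p^2}W_n\Big]
=n\,\mathbb E_q\|\overline Y_n\|^2
=c(x_t).
$$

If $c(x_t)<\infty$, the last equality holds because the cross terms vanish. If $c(x_t)=\infty$, it holds because Jensen's inequality conditional on $Y_1$ gives $\mathbb E_q\|\overline Y_n\|^2\ge n^{-2}\,\mathbb E_q\|Y_1\|^2$. ∎

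### C.2. Proof of the Variance Formula (Theorem 3.2)

*Proof.* Take $n\ge2$. Since $n\le2(n-1)$, the $W_n$ are uniformly integrable. Write $c=c(x_t)$ and $w_n:=\mathbb E[W_n\mid x_t]$. Proposition 3.1(a) gives $w_n=n\operatorname{Tr}\operatorname{Cov}(\widehat v_n\mid x_t)$, and part (b) gives $c\le Kw_2/p<\infty$ almost surely.

**Step 1: Removing the weight.** Under $\mathbb E_q$, $\widehat p_n$ is an average of $n$ independent variables in $[0,K]$ with mean $p$, so its variance is at most $Kp/n$. By Eq. (3),

$$
\mathbb E[(\widehat p_n-p)^2\mid x_t]\le\frac Kp\cdot\frac{Kp}{n}=\frac{K^2}{n}.
$$

Thus $\widehat p_n-p\to0$ in probability. Since $\sup_n\mathbb EW_n<\infty$, the products $|p-\widehat p_n|W_n$ also tend to $0$ in probability. They are uniformly integrable because they are at most $KW_n$. Proposition 3.1(b) and Vitali's theorem now give

$$
\mathbb E\big[p\,|w_n-c|\big]
=\mathbb E\Big|\mathbb E\big[(p-\widehat p_n)W_n\mid x_t\big]\Big|
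\le\mathbb E\big[|p-\widehat p_n|\,W_n\big]\longrightarrow0 .
$$

As $p$ is positive and does not depend on $n$, it follows that $w_n\to c$ in probability.

**Step 2: Averaging over $x_t$.** The $w_n$ inherit uniform integrability from the $W_n$, since Jensen's inequality gives

$$
\mathbb E\big[w_n\mathbf 1\{w_n>2L\}\big]\le2\,\mathbb E(w_n-L)_+\le2\,\mathbb E(W_n-L)_+ .
$$

By Vitali's theorem, $c$ is integrable and $w_n\to c$ in $L^1$. Hence

$$
n\,\mathcal V_{\rm StableVM}(t)=\mathbb Ew_n\longrightarrow\mathbb Ec=\mathbb E[r_t\Delta_t]<\infty. \tag{6}
$$

**Step 3: Matching the stated form.** Since $\frac1n=\frac1{n-1}+o(\frac1n)$ and $r_t\Delta_t=\Delta_t+(r_t-1)\Delta_t$, Eq. (6) is Eq. (4), provided that $\mathcal V_{\rm CFM}(t)=\mathbb E[\Delta_t]$ is finite. If $\alpha_t=0$, then $r_t\equiv1$ and finiteness is part of Eq. (6). Otherwise $v_t(x_t\mid x_0)=(\alpha_t'/\alpha_t)x_t+b\,\varepsilon$ with $b=\sigma_t'-\alpha_t'\sigma_t/\alpha_t$, so

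$$
\mathbb E[\Delta_t]=b^2\,\mathbb E\big\|\varepsilon-\mathbb E[\varepsilon\mid x_t]\big\|^2\le b^2d. \tag{7}
$$

This completes the proof. ∎

## D. More Discussion on the Assumption

This appendix is not used in the proof. If uniform integrability is assumed only conditionally on each value of $x_t$, then Step 1, run under the conditional law, gives $w_n\to c$ pointwise. The averaged formula (4) can nevertheless fail.

Take $d=1$, $\alpha_t=1-t$, $\sigma_t=t$, $t=\frac12$, and $q(x_0)=\frac12e^{-|x_0|}$. Put $\bar r_n:=\widehat p_n/p$. For $j=1,2$, Jensen's inequality gives

$$
\bar r_n\,|\widehat v_n-v_t(x_t)|^{2j}\le\frac1n\sum_{k=1}^n(r_t\Delta_t^j)(x_t,x_0^k). \tag{8}
$$

**The conditional assumption holds.** For fixed $x_t$, the functions $r_t$, $r_t\Delta_t^{1/2}$ and $r_t\Delta_t^2$ are bounded in $x_0$, because $r_t$ has Gaussian decay. Splitting according to whether $\bar r_n\ge\frac12$ and using Eqs. (3), (5) and (8), we get

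$$
\mathbb E[W_n^2\mid x_t]\le8n^2\,\mathbb E_q|\overline Y_n|^4+16n^2\sup_{x_0}(r_t\Delta_t^2)\;\mathbb E_q(\bar r_n-1)^4 .
$$

An average of $n$ bounded centered i.i.d. variables has fourth moment $O(n^{-2})$. The right side is therefore bounded in $n$, which implies conditional uniform integrability.

**The averaged formula fails.** Substitute $x_0=2x_t+u$. Then $p_t(x_t\mid x_0)=\sqrt{2/\pi}\,e^{-u^2/2}$ and $\Delta_t=4(u-\mathbb E[u\mid x_t])^2$. By the triangle inequality, the posterior density of $u$ is at least

$$
e^{-u^2/2-|u|}\Big/\int e^{-s^2/2+|s|}\,ds .
$$

Both densities are thus bounded below for $|u|\le1$, uniformly in $x_t$, while $\int_{-1}^1\Delta_t\,du\ge\frac83$. Consequently

$$
p_t(x_t)\,c(x_t)=\mathbb E\big[p_t(x_t\mid x_0)\,\Delta_t\,\big|\,x_t\big]
$$

is bounded below by a positive constant. Integrating over $x_t\in\mathbb R$ gives $\mathbb E[r_t\Delta_t]=\infty$. On the other hand, Eqs. (3), (7) and (8) with $j=1$ give $\mathcal V_{\rm StableVM}(t)\le\mathcal V_{\rm CFM}(t)<\infty$. The left side of Eq. (4) is finite and the right side is infinite.
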